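# The Price of Polynomial Time in Fitting Anisotropic Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how accurately the covariance of an anisotropic Gaussian Random Field (GRF) can be estimated in polynomial time, up to logarithms and polynomial factors in the input dimension. Suppose $N$ realizations are observed at $n$ arbitrary sites, and the correlation matrix has spectral norm at most $\Lambda$. Maximum likelihood attains squared Frobenius error $\Lambda^2/N$. We give a polynomial-time estimator with error $\Lambda n/N$, and prove that no polynomial-time estimator does better unless worst-case lattice problems have efficient quantum algorithms. The results cover the squared exponential, powered exponential and Matérn families, and separable multivariate fields. A gap persists for one realization at independent Gaussian sites and, under a planted clique assumption, for diagonal anisotropy.

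## 1. Introduction

GRF models are a standard tool in geostatistics, computer experiments and machine learning. In most applications the correlation decays at different speeds in different directions, and this anisotropy must be estimated. The usual method is Maximum Likelihood (ML). The likelihood is nonconcave, and it has long been known that its local maxima can mislead an optimizer (Warnes and Ripley, 1987; Mardia and Watkins, 1989). Johnson et al. (2026) give a recent account.

Davanloo Tajbakhsh, Aybat and del Castillo (2014, 2016) addressed this difficulty with the Sparse Precision matrix Selection (SPS) method and its multivariate version, GSPS. A convex first stage uses $N$ realizations to estimate an unstructured covariance matrix, and a second stage fits the parameters to it by least squares. Their guarantees require $N$ to grow polynomially with the number of sites $n$, and the second stage is still nonconvex. This raises two questions. Can a tractable method be as accurate as global ML? If not, how many additional realizations does tractability cost?

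We answer both questions. The table gives the worst-case squared Frobenius error for the $n\times n$ correlation matrix when its spectral norm is at most $\Lambda$. Logarithms and polynomial factors in the input dimension $d$ are omitted.

| Estimators allowed | Optimal error | Upper bound | Lower bound |
|---|---|---|---|
| All | $\Lambda^2/N$ | Theorem 2 | Remark after Theorem 2 |
| Polynomial time | $\Lambda n/N$ | Theorem 3 | Theorem 5 |

Tractability therefore multiplies the required number of realizations by $n/\Lambda$. Since $n$ may be any fixed power of $d$, the omitted factors can be smaller than any given power of $n$. The computational lower bound assumes the hardness of lattice problems. It applies to correctly specified Gaussian data, and to estimators that may return an arbitrary matrix.

Two further theorems establish the gap in more restricted settings. Theorem 6 exhibits a field observed once at independent Gaussian sites, for which polynomial-time methods need roughly the square of the number of sites that suffices for ML. Theorem 7 treats diagonal anisotropy, the form used in GSPS and in automatic relevance determination.

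Earlier positive results restrict the model or the sites. Zwiernik, Uhler and Richards (2017) show that hill climbing finds the ML estimate in linear covariance models when $N$ is a large enough multiple of $n$. Keshavarz, Scott and Nguyen (2016) prove that all stationary points of a least squares criterion are consistent on perturbed lattices of fixed dimension. For arbitrary sites, entrywise thresholding (Bickel and Levina, 2008) gives the slower rate $\Lambda n\sqrt{\log n/N}$ and does not produce a covariance function.

Statistical lower bounds by reduction go back to Berthet and Rigollet (2013). Closest to our negative results is the work of Song, Zadik and Bruna (2021), who prove lattice hardness for learning a *periodic* function of a hidden projection. Diakonikolas et al. (2023, 2025) find quadratic sample size gaps in noisy classification and regression, for statistical query algorithms. We know of no earlier statistical–computational gap for fitting these covariance families.

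Section 2 describes the model and the hardness assumptions. Section 3 gives the estimators and their guarantees, and Section 4 gives the lower bounds. Section 5 concludes. The longer proofs are in the appendix.

### 1.1 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral and entrywise maximum norms, and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$. The symmetric $d\times d$ matrices form the space $\mathbb S^d$, and $\mathbf 1$ is a vector of ones. TV, KL and $\chi^2(\cdot\|\cdot)$ denote the total variation distance and the Kullback–Leibler and chi-square divergences. Unless stated otherwise, the positive constants $c,C$ depend only on the function $\phi$ below and may change from line to line. The *advantage* of a test is the difference between its acceptance probabilities under the two hypotheses.

## 2. Preliminaries: the model and two hardness assumptions

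Fix a completely monotone function $\phi$ with $\phi(0)=1$ such that, for some $H\ge1$ and $\alpha\in(0,1]$,

$$1-\phi(u)\le Hu^\alpha,\qquad \phi(u)\le H/u\qquad(u>0).\tag{1}$$

The squared exponential, powered exponential and Matérn correlations, written as functions of squared distance, all qualify. Such a $\phi$ is positive, decreasing and log-convex, and $\phi(\|x\|^2)$ is a valid correlation function in every dimension. Convexity and log-convexity give

$$|\phi(u)-\phi(u')|\le H|u-u'|^\alpha,\qquad \phi(tu)\ge\phi(u)^t\quad(t\ge1).\tag{2}$$

Let $d\ge2$ and $B\ge1$. The sites $x_1,\dots,x_n\in\mathbb R^d$ satisfy $\|x_i-x_j\|^2\le B$ and need not be distinct. Let $\mathcal V$ be either $\mathbb S^d$ (*full anisotropy*) or the space of diagonal matrices (*diagonal anisotropy*), and put

$$q=\dim\mathcal V,\qquad \mathcal M=\{M\in\mathcal V:0\preceq M\preceq BI\},\qquad\Theta=[0,1]\times\mathcal M .$$

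For $\theta=(\nu,M)\in\Theta$, the correlation matrix $R(\theta)$ has unit diagonal and

$$R_{ij}(\theta)=\nu\,\phi(u_{ij}(M)),\qquad u_{ij}(M)=(x_i-x_j)^\top M(x_i-x_j)\qquad(i\ne j).$$

Thus $1-\nu$ is the nugget. We observe independent vectors $y^{(1)},\dots,y^{(N)}\sim\mathcal N(0,R^*)$, where $R^*=R(\theta^*)$ and $\theta^*=(\nu^*,M^*)\in\Theta$. Their sample covariance matrix is $S=N^{-1}\sum_l y^{(l)}y^{(l)\top}$. We let $\Lambda\in[1,n]$ be an upper bound on $\|R^*\|_2$.

The loss is $\|\hat R-R^*\|_F^2$, the distance used in the second stage of SPS. It is equivalent to the KL divergence when both matrices have eigenvalues bounded away from zero and infinity.

The first assumption concerns the continuous learning with errors problem of Bruna, Regev, Song and Tang (2021).

**Assumption L.** Fix $b>0$ and let $\beta=d^{-b}$. An algorithm receives polynomially many independent pairs $(v,z)\in\mathbb R^d\times[0,1)$ with $v\sim\mathcal N(0,I_d)$. In the *null* case, $z$ is uniform and independent of $v$. In the *planted* case, one unit vector $w$ is drawn uniformly, and in every pair

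$$z=\sqrt d\,\langle v,w\rangle+e\pmod 1,\qquad e\sim\mathcal N(0,\beta^2).$$

For every $b$, no randomized polynomial-time test has advantage bounded away from zero as $d\to\infty$.

Bruna et al. prove that such a test would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. In their normalization our frequency is $\sqrt{2\pi d}$, which exceeds the required $2\sqrt d$. Gupte, Vafa and Vaikuntanathan (2022) relate the problem to ordinary learning with errors.

The second assumption is the hypergraph planted clique conjecture; see Luo and Zhang (2020) and Brennan and Bresler (2020). It is used only in Theorem 7.

**Assumption H.** Fix $j\ge2$ and $\varepsilon>0$. Consider a $j$-uniform hypergraph on $m$ vertices whose hyperedges are present independently with probability $1/2$. No randomized polynomial-time test detects, with advantage bounded away from zero, whether a clique on $\lfloor m^{1/2-\varepsilon}\rfloor$ random vertices has been added.

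As is customary for continuous problems, algorithms are described with real numbers, and rounding to polynomially many digits is suppressed. We assume that $\phi$ and its inverse can be evaluated efficiently.

## 3. Fitting Anisotropic GRF Models

Fix a failure probability $\delta\in(0,1)$ and set

$$L=\log(4nNqB/\delta),\qquad \eta=\frac{100L}{\sqrt N},\qquad \xi=\frac{C_1\Lambda qL}{\sqrt N},$$

where $C_1$ is a sufficiently large constant. The weights in the next lemma are needed only for multivariate fields.

**Lemma 1.** *Let $S=\sum_l a_ly^{(l)}y^{(l)\top}$, where the $y^{(l)}$ are independent $\mathcal N(0,R^*)$ vectors, $0\le a_l\le8/N$ and $\sum_l a_l=1$. Let $\mathcal A\subset\mathbb S^n$ be a fixed set that has a $1/(nN)$-net in Frobenius norm with at most $e^{CqL}$ points. With probability at least $1-\delta/2$,*

$$\|S-R^*\|_{\max}\le\eta/4,\qquad|\langle A,S-R^*\rangle|\le\xi\|A\|_F+\xi^2\quad\text{for all }A\in\mathcal A.\tag{3}$$

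*Proof.* Let $\tilde A=R^{*1/2}AR^{*1/2}$. The variable $\langle A,S-R^*\rangle$ is a weighted sum of independent centered $\chi^2_1$ variables. The inequality of Laurent and Massart (2000, Lemma 1), whose proof also covers signed weights, gives

$$\Pr\Big(|\langle A,S-R^*\rangle|>2\|a\|_2\|\tilde A\|_F\sqrt t+2\|a\|_\infty\|\tilde A\|_2\,t\Big)\le2e^{-t}.\tag{4}$$

For $t\ge1$ the threshold is at most $12t\|\tilde A\|_F/\sqrt N$. A single entry of $S-R^*$ corresponds to a matrix with $\|\tilde A\|_F\le1$, so $t=2L$ gives the first claim. For the second, apply (4) to the net with $t=(C+2)qL$ and $\|\tilde A\|_F\le\Lambda\|A\|_F$. Passing from the net to $\mathcal A$ adds at most $(12t\Lambda/\sqrt N+n\eta)/(nN)\le\xi^2$. ∎

By (2), the lemma applies to $\mathcal A=\{R(\theta)-R^*:\theta\in\Theta\}$. This yields the following benchmark, whose proof is standard.

**Theorem 2.** *With probability at least $1-\delta$, the following hold.*

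*(i) For all $\theta,\theta'\in\Theta$ with $\|R(\theta)-S\|_F\le\|R(\theta')-S\|_F$,*

$$\|R(\theta)-R^*\|_F\le\|R(\theta')-R^*\|_F+4\xi .$$

*In particular, the global least squares estimator has loss at most $C\Lambda^2q^2L^2/N$.*

*(ii) If $R^*\succeq B^{-1}I$, the ML estimator over $\{\theta\in\Theta:B^{-1}I\preceq R(\theta)\preceq\Lambda I\}$ has loss at most $C\Lambda^2qL/N$.*

*Proof.* Put $\Delta=R(\theta)-R^*$ and $\Delta'=R(\theta')-R^*$. The hypothesis of (i) reads $\|\Delta\|_F^2\le\|\Delta'\|_F^2+2\langle\Delta-\Delta',S-R^*\rangle$. By (3), $(\|\Delta\|_F-\xi)^2\le(\|\Delta'\|_F+\xi)^2+4\xi^2$, which proves (i).

For (ii), fix a feasible $R$ and let $D=(R+R^*)^{-1/2}(R-R^*)(R+R^*)^{-1/2}$. The Hellinger affinity of the two $N$-sample laws is

$$\det(I-D^2)^{N/4}\le\exp\big(-N\|R-R^*\|_F^2/(16\Lambda^2)\big).$$

By Markov's inequality, $e^{1/2}$ times this quantity bounds the probability that the log-likelihood at $R$ is at least that at $R^*$ minus one. On the event (3), the log-likelihood is $e^{CL}$-Lipschitz on $\{R\succeq B^{-1}I\}$. A union bound over an $e^{-CL}$-net of the feasible matrices, which has $e^{O(qL)}$ points, completes the proof. ∎

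**Remark.** The order $\Lambda^2/N$ cannot be improved. Place two sites at distance one and all others very far apart, and repeat every site $s$ times. Take $\nu=1$ and $M=mI$, with $\phi(m)$ equal to $c/\sqrt N$ or $2c/\sqrt N$. Both correlation matrices have spectral norm at most $2s$. The two data laws have KL divergence $O(c^2)$, while the matrices have squared distance at least $2c^2s^2/N$.

Both estimators in Theorem 2 solve nonconvex problems. We now give an estimator that can be computed.

**Theorem 3.** *For any sites and any $\theta^*\in\Theta$, Algorithm 1 returns $\hat\theta\in\Theta$ such that*

$$\Pr\left(\|R(\hat\theta)-R^*\|_F^2\le C\,\frac{\Lambda n\,q^2L^2}{N}\right)\ge1-\delta .$$

*It uses $O(n^3Nq^4L)$ arithmetic operations and evaluations of $\phi$ and $\phi^{-1}$.*

*Proof.* See the appendix.

**Remark.** The theorem requires no identifiability condition, no separation between sites and no lower bound on the eigenvalues of $R^*$. The algorithm does not need to know $\Lambda$.

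The idea is that $u_{ij}(M)$ is linear in $M$ and $\phi$ is monotone. Any positively weighted sum of residuals therefore points towards $M^*$ on average. This principle is familiar from generalized linear models (Kakade et al., 2011), and Chen et al. (2020) combine reweighting with cutting planes for halfspaces. Here each pair of sites is weighted by the reciprocal of the change in $u_{ij}$ that moves its correlation by about the noise level $\eta$. This choice produces the rate $1/N$.

---

**Algorithm 1.** Reweighted cutting planes for anisotropic GRFs

**Input:** the sites and $S$.

Set $h=1/(nN)$, $\ \epsilon=(h/H)^{1/\alpha}/(4q)$ and $T=\lceil16q^2\log(4\sqrt dB^2/\epsilon)\rceil$.

For each $\nu\in\{0,h,2h,\dots,1\}$, let $f=\nu\phi$ and

$$r(u)=\max\{t\in[0,u]:f(u-t)-f(u)\le4\eta\}.$$

Start from the ball $E\subset\mathcal V$ with center $0$ and Frobenius radius $\sqrt dB$, and repeat the following $T$ times.

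1. Let $M$ be the center of $E$. If $M\in\mathcal M$, record $(\nu,M)$ and put $r_{ij}=r(u_{ij}(M))+\epsilon$ and $e_{ij}=f(u_{ij}(M))-S_{ij}$ for $i\ne j$.
2. Choose a halfspace of matrices $M'$ by the first rule that applies.
   - (a) If $M\notin\mathcal M$, take a halfspace that contains $\mathcal M$ and has $M$ on its boundary.
   - (b) If some $|e_{ij}|>2\eta$, take $e_{ij}u_{ij}(M'-M)\ge0$.
   - (c) If some pair has $\max_{M'\in E}|u_{ij}(M'-M)|>2qr_{ij}$, take $u_{ij}(M'-M)\ge-r_{ij}$.
   - (d) Otherwise take $\ell(M'):=\sum_{i\ne j}e_{ij}u_{ij}(M'-M)/r_{ij}\ge0$.
3. If the chosen functional is identically zero, go to the next $\nu$. Otherwise replace $E$ by the smallest ellipsoid containing its intersection with the halfspace.

**Return** the recorded $\theta$ that minimizes $\|R(\theta)-S\|_F$.

---

Next consider the separable $p$-variate model of GSPS. The realizations are matrices $Y_l\in\mathbb R^{n\times p}$ with covariance $R^*\otimes\Gamma^*$, where $\Gamma^*\succ0$ is unknown. For even $N$, put

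$$\hat\Gamma=\frac2{nN}\sum_{l\le N/2}Y_l^\top Y_l,\qquad S_0=\sum_{l>N/2}Y_l\hat\Gamma^{-1}Y_l^\top,\qquad S=\frac{nS_0}{\mathrm{Tr}\,S_0}.$$

**Corollary 4.** *Replace $N$ by $Np$ in $L$, $\eta$, $\xi$ and Algorithm 1, and suppose $nN\ge C\Lambda(p+L)$. With probability at least $1-\delta$, the error bounds of Theorems 2(i) and 3 hold with $Np$ in place of $N$, and*

$$\|\Gamma^{*-1/2}\hat\Gamma\,\Gamma^{*-1/2}-I\|_2\le C\sqrt{\Lambda(p+L)/(nN)}.$$

*Proof.* By equivariance, assume $\Gamma^*=I$. For a unit vector $z$ we have $Y_lz\sim\mathcal N(0,R^*)$. Apply (4) with $A=I/n$, use $\|R^*\|_F^2\le n\Lambda$, and take a union bound over a $1/4$-net of unit vectors. This proves the bound on $\hat\Gamma$, and in particular $I/2\preceq\hat\Gamma\preceq2I$.

Given $\hat\Gamma$, the matrix $S_1=S_0/(\tfrac N2\mathrm{Tr}\,\hat\Gamma^{-1})$ has the form in Lemma 1, with weights at most $8/(Np)$. Let $v=\mathrm{Tr}\,S_1/n$. By (3) and (4),

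$$|v-1|\le\min\big\{1/2,\ \eta/4,\ CL\sqrt{\Lambda/(nNp)}\big\}.$$

Since $S-R^*=(S_1-R^*)/v+(1/v-1)R^*$, the matrix $S$ satisfies (3) with $\eta$ in place of $\eta/4$ and a larger $C_1$. The proofs of Theorems 2(i) and 3 use nothing more. ∎

**3.1. Connection to SPS.** Rule (b) keeps the fitted matrix entrywise close to $S$, which is the dual form of an $\ell_1$ penalty on the precision matrix. The last line of Algorithm 1 is the second-stage criterion, minimized over a polynomial-size list. The squared first-stage error bound of GSPS is at least of order $n^2\log(np)/N$ for well-conditioned fields, and its parameter guarantee presumes a global second-stage minimizer. For bounded $\Lambda$, Theorem 3 replaces $n^2$ by $n$, up to the factor $q^2L^2$, and requires no global optimization.

**3.2. Computational Complexity.** For fixed $d$, a grid search over $\Theta$ attains the bounds of Theorem 2 in time $e^{O(qL)}$. This is polynomial in $n$, but its degree grows with $d$. In what follows, polynomial time means polynomial in $n$, $N$ and $d$ jointly, as for Algorithm 1.

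## 4. Computational lower bounds

In this section $d\to\infty$, and all other sizes are efficiently computable and bounded by polynomials in $d$. Estimators may be randomized and may return any matrix. Taking $\Gamma^*=I$ transfers Theorems 5 and 7 to separable $p$-variate fields, with $Np$ in place of $N$.

### 4.1. Optimality of Algorithm 1

**Theorem 5.** *Suppose Assumption L holds, and consider full anisotropy. Let $n=4ks$ and $\Lambda=2s$, where $k\ge d$, $s\ge1$ and $N\ge1$ are polynomially bounded integers. There are an absolute constant $c>0$ and a polynomially bounded $B$ such that no polynomial-time estimator satisfies, for all large $d$,*

$$\Pr\left(\|\hat R-R^*\|_F^2\le c\,\frac{\Lambda n}{dN}\right)\ge\frac23$$

*for all sites and all $\theta^*\in\Theta$ with $\|R^*\|_2\le\Lambda$. This remains true if $\nu^*=1$ is known and $M^*\succ0$.*

*Proof.* See the appendix.

**Remark.** For $s=1$, the hard instances have distinct sites, no nugget and condition number tending to one. To reach a small constant loss on them, ML needs $O(d^2\log d)$ realizations. A polynomial-time method needs at least order $n/d$ realizations, and $O(nd^4\log^2d)$ suffice.

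In particular, no polynomial-time initialization followed by polynomial-time local search can always match ML. By Theorem 2(i), no polynomial-time solver can always find the global least squares fit to $S$ either.

### 4.2. One realization at random sites

The sites in the proof of Theorem 5 depend on the unknown anisotropy. For $N=1$ this dependence can be removed.

**Theorem 6.** *Let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ sites, and let $w$ be an independent uniform unit vector. Take $N=1$, $\nu^*=1/(12d)$ and $M^*=\omega^2ww^\top$, where $\omega\ge nd^3$ is polynomially bounded.*

*(i) Under Assumption L, no polynomial-time test distinguishes this field from white noise $(\nu^*=0)$ with advantage bounded away from zero.*

*(ii) If also $\omega\le n^2/d^5$, the ML estimator of Theorem 2, with $\Lambda=2$ and $B=\omega^2$, satisfies $\|\hat R-R^*\|_F/\|R^*-I\|_F\to0$ in probability.*

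*Proof.* See the appendix.

Up to powers of $d$, ML thus estimates the correlations of this field from $\sqrt\omega$ sites, while a polynomial-time method needs $\omega$ sites to detect that there are any.

### 4.3. Diagonal anisotropy

**Theorem 7.** *Suppose Assumption H holds, and consider diagonal anisotropy. Fix integers $1\le a\le b$, and let $n=d^a$, $N=d^b$ and $B=nNd$. No polynomial-time estimator satisfies, for all large $d$,*

$$\Pr\left(\|\hat R-R^*\|_F^2\le\frac{n}{dN}\right)\ge\frac23$$

*for all sites in $\{0,1\}^d$ and all $\theta^*\in\Theta$ with $\|R^*\|_2\le2$.*

*Proof.* See the appendix.

Hence, for $N\ge n$ and $\Lambda=2$, the rate of Theorem 3 is optimal even when the only unknowns are $d$ length-scales and a nugget.

## 5. Conclusions and future research

Under standard hardness assumptions, the nonconvexity of anisotropic GRF fitting has an unavoidable statistical cost. Up to logarithms and powers of $d$, this cost is a factor $n/\Lambda$ in the number of realizations. Some growth of $N$ with $n$, as in the SPS theory, is therefore necessary for any tractable method that guarantees a small Frobenius error at arbitrary sites.

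The hard fields constructed here are strongly anisotropic, with weak correlation between distinct sites. The results do not say that local optimization fails on typical data, and they do not give a lower bound for prediction error. It remains open to find the exact powers of $d$, to extend Theorem 6 to many realizations, and to prove Theorem 7 without a nugget or for $N<n$. It would also be useful to attain the rate of Theorem 3 at a cost suitable for very large $n$.

## References

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. *COLT*.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

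Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*.

Davanloo Tajbakhsh, S., Aybat, N. S. and del Castillo, E. (2014). On the theoretical guarantees for parameter estimation of Gaussian random field models: a sparse precision matrix approach. arXiv:1405.5576.

Davanloo Tajbakhsh, S., Aybat, N. S. and del Castillo, E. (2016). Generalized sparse precision matrix selection for fitting multivariate Gaussian random fields to large data sets. arXiv preprint.

Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P. and Zarifis, N. (2023). Near-optimal bounds for learning Gaussian halfspaces with random classification noise. arXiv:2307.08438.

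Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv preprint.

Johnson, T. R., Ben-Jacob, K., Muller, C. P. and Bostanabad, R. (2026). On the brittleness of maximum likelihood estimation for Gaussian process hyperparameter optimization. arXiv:2608.13793.

Kakade, S., Kalai, A., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*.

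Keshavarz, H., Scott, C. and Nguyen, X. (2016). On the consistency of inversion-free parameter estimation for Gaussian random fields. arXiv:1601.03822.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Luo, Y. and Zhang, A. R. (2020). Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Mardia, K. V. and Watkins, A. J. (1989). On multimodality of the likelihood in the spatial linear model. *Biometrika* 76.

Song, M. J., Zadik, I. and Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.

Warnes, J. J. and Ripley, B. D. (1987). Problems with likelihood estimation of covariance functions of spatial Gaussian processes. *Biometrika* 74.

Zwiernik, P., Uhler, C. and Richards, D. (2017). Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. B* 79.

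## Appendix

### Proof of Theorem 3

Fix a grid value $\nu$ with $|\nu-\nu^*|\le h$, and consider the loop for this value.

*The probability event.* We have

$$u-r(u)=\min\{v\ge0:f(v)\le f(u)+4\eta\},\tag{5}$$

so $u-r(u)$ is nondecreasing. Convexity of $f$ makes $r$ nondecreasing too. Hence $r$ is 1-Lipschitz.

For $M,M'\in\mathcal M$, let $A=A(M,M')$ have zero diagonal and entries

$$A_{ij}=\frac{4\eta\,u_{ij}(M'-M)}{r(u_{ij}(M))+\epsilon}.$$

Since $\log(1/\epsilon)\le CL$, this matrix is an $e^{CL}$-Lipschitz function of $2q$ parameters, each bounded by $B$. Lemma 1 therefore applies to these matrices together with the matrices $R(\theta)-R^*$. We work on the resulting event. Of its entrywise bound we use only $\|S-R^*\|_{\max}\le\eta$.

*A target set.* Let $\mathcal T=M^*+\epsilon B^{-2}(\mathcal M-M^*)\subset\mathcal M$. The set $\mathcal M$ contains the ball of radius $B/2$ about $BI/2$, so $\mathcal T$ contains a ball of radius $\epsilon/(2B)$. Fix $M'\in\mathcal T$ and write $R'=R(\nu,M')$. Then $|u_{ij}(M'-M^*)|\le\epsilon$, and (2) gives

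$$\|R'-R^*\|_{\max}\le2h,\qquad\|R'-S\|_{\max}\le2\eta.\tag{6}$$

Suppose $M'$ lies in the current ellipsoid, whose center is $M$. For a given pair $(i,j)$, abbreviate $u=u_{ij}(M)$ and $u'=u_{ij}(M')$.

*Rules (a)–(c) retain $M'$.* This is clear for (a). Under (b), (6) shows that $f(u)-f(u')$ is nonzero and has the sign of $e_{ij}$. Thus $e_{ij}(u'-u)>0$, and in particular the functional is not zero. If neither (a) nor (b) applies, then $|f(u)-f(u')|\le4\eta$ for every pair. By (5),

$$u'\ge u-r(u),\tag{7}$$

so (c) retains $M'$.

*Rule (d) retains $M'$ unless $M$ is accurate.* Since (c) does not apply, $|u'-u|\le2qr_{ij}$ for every pair, and so $\|A\|_F\le8qn\eta$. Let $D=R(\nu,M)-R'$. Monotonicity gives $D_{ij}A_{ij}\ge0$.

If $r(u)\ge\epsilon$, then (7) and convexity bound the slope of the chord of $f$ between $u$ and $u'$:

$$|D_{ij}|\le|u'-u|\,\frac{f(u-r(u))-f(u)}{r(u)}\le\frac{4\eta|u'-u|}{r(u)}\le2|A_{ij}|.$$

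If $r(u)<\epsilon$, then $|u'-u|\le4q\epsilon$, and $|D_{ij}|\le h$ by (2). In both cases $D_{ij}A_{ij}\ge D_{ij}^2/2-h^2$. Using (3), (6) and $\Lambda\le n$, we obtain

$$\begin{aligned}4\eta\,\ell(M')&=\langle D,A\rangle+\langle R'-R^*,A\rangle-\langle S-R^*,A\rangle\\&\ge\tfrac12\|D\|_F^2-n^2h^2-8qn\eta(2nh+\xi)-\xi^2\\&\ge\tfrac12\|D\|_F^2-C\Lambda nq^2L^2/N .\end{aligned}$$

Together with (6), this shows that $\ell(M')\le0$ implies

$$\|R(\nu,M)-R^*\|_F^2\le C\Lambda nq^2L^2/N.\tag{8}$$

*Termination.* Each cut passes through the center of $E$, or misses it by less than $1/(2q)$ times the half-width of $E$ in that direction. By the shallow-cut formula (Grötschel, Lovász and Schrijver, 1988, Chapter 3), the volume is multiplied by at most

$$\frac{q+1/2}{q+1}\left(\frac{q^2-1/4}{q^2-1}\right)^{(q-1)/2}\le e^{-1/(8(q+1))}.$$

After $T$ cuts, the volume would be smaller than that of $\mathcal T$. Some iteration must therefore discard a point of $\mathcal T$ or end the loop early. The first such iteration uses rule (d) and has $\ell(M')\le0$ for some $M'\in\mathcal T$. Its center is recorded and satisfies (8). Theorem 2(i) transfers this bound to the returned estimate.

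Finally, there are $nN+1$ loops of $O(q^2L)$ iterations, and each iteration costs $O(n^2q^2)$ operations. ∎

### Proof of Theorem 5

We turn samples from Assumption L into GRF data. The reduction correlates many pairs of sites, but only a few of these pairs should be correlated under the model. The main step shows that shuffling hides the others statistically, even from an observer who knows $w$.

Let $\beta=d^{-b}$, where $b$ is a large constant fixed in Step 4. We condition on $w$. In the null case, $w$ is an arbitrary unit vector.

**Step 1: directions.** As in Bruna et al. (2021), retain a sample $(v,z)$ when $z$ is within $\beta$ of an integer. Define

$$\psi(t)=(2\beta)^{-1}\Pr\big(\mathrm{dist}(\sqrt d\,t+e,\mathbb Z)\le\beta\big).$$

This function is even and nonnegative, has period $d^{-1/2}$, and averages to one over a period. For a unimodal density $g$, a Riemann sum of mesh $d^{-1/2}$ differs from one by at most $2\|g\|_\infty/\sqrt d$. Hence

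$$\Big|\int\psi g-1\Big|\le2\|g\|_\infty/\sqrt d.\tag{9}$$

In the planted case, a retained $v$ has density $\psi(\langle v,w\rangle)/\bar\psi$ relative to $\mathcal N(0,I_d)$, where $\bar\psi\in[1/2,2]$ by (9). In both cases the retention probability lies in $[\beta,4\beta]$. Polynomially many samples thus yield $k$ retained ones with probability $1-o(1)$.

Replace each retained $v$ by $\tilde v=\chi v/\|v\|$, where $\chi$ is a fresh chi variable with $d$ degrees of freedom. Let $\kappa=\langle\tilde v,w\rangle/\|\tilde v\|$, and let $F$ be the density of $\tilde v$ relative to $\mathcal N(0,I_d)$. The chi density is unimodal and bounded by one. In the planted case, (9) therefore gives

$$F(\tilde v)=\mathbb E_{\chi'}\,\psi(\kappa\chi')/\bar\psi\le2+\frac4{\sqrt d\,|\kappa|},$$

where $\chi'$ is another chi variable.

In the planted case, call a sample *aligned* if $|\kappa|\le\beta$ and *oblique* if $|\kappa|\ge1/(4d)$. In the null case $F=1$, and we call every sample oblique. In both cases,

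$$F\le18\sqrt d\quad\text{on oblique samples.}\tag{10}$$

Except with probability $Ce^{-cd}/\beta$, a retained planted sample has $|e|\le\beta\sqrt d$ and $\sqrt d/2\le\|v\|\le2\sqrt d$. It is then aligned if the integer nearest to $\sqrt d\langle v,w\rangle+e$ is zero, and oblique otherwise. The first alternative has conditional probability at least $c/\sqrt d$, because $\sqrt d\langle v,w\rangle+e\sim\mathcal N(0,d+\beta^2)$. Since $k\ge d$, with probability $1-o(1)$ at least $ck/\sqrt d$ samples are aligned and all others are oblique.

**Step 2: data.** Let $\tau=d^{-1/4}N^{-1/2}/30$, and define $\lambda>0$ by $\phi(2\lambda(d-d^{3/4}))=\tau$. For each $\tilde v$, draw $m\sim\mathcal N(0,I_d)$ and create the two sites

$$x=(m+\tilde v)/\sqrt2,\qquad x'=(m-\tilde v)/\sqrt2 .$$

Put $\rho=\phi(\lambda\|x-x'\|^2)$ if $|\chi^2-d|\le d^{3/4}$, and $\rho=0$ otherwise. The first alternative holds for all $k$ pairs with probability $1-o(1)$. By (2) and $\log(1/\tau)=O(\log d)$, it implies $\tau/2\le\rho\le\tau$ for large $d$.

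Attach responses $y,y'\in\mathbb R^N$ to the two sites. Their $N$ coordinate pairs are independent standard bivariate normals with correlation $\rho$. Add $2k$ independent single records $(x,y)$ with law $\pi=\mathcal N(0,I_{d+N})$, and shuffle all $4k$ records uniformly.

**Step 3: the oblique pairs are hidden.** Define the *ideal data* in the same way, except that oblique pairs receive independent responses. We claim that the actual and ideal data are within TV distance $1/10$.

Let $G_\rho(y,y')$ be the density of the correlated responses relative to independent ones. Relative to $\pi\otimes\pi$, the actual and ideal densities of one pair differ by

$$D=F\cdot 1_{\rm oblique}\cdot(G_\rho-1).$$

This function is symmetric in the two records, and integrating out either response gives zero. The second moment of $G_\rho-1$ is $(1-\rho^2)^{-N}-1\le2N\tau^2$. By (10) and $\mathbb E F=1$,

$$\|D\|_{L^2(\pi\otimes\pi)}^2\le36\sqrt d\,N\tau^2=1/25.$$

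Shuffle this one pair with the $2k$ single records, and call the resulting records $Z_i$. Relative to $\pi^{\otimes(2k+2)}$, the actual and ideal densities differ by

$$\binom{2k+2}2^{-1}\sum_{i<j}D(Z_i,Z_j).$$

The summands are orthogonal, since for two distinct summands some response occurs in only one of them. The TV distance is therefore at most $\tfrac1{10}\binom{2k+2}2^{-1/2}\le1/(10k)$. Inserting the other, independent pairs at random positions cannot increase it. Changing the $k$ pairs one at a time proves the claim. For related second-moment bounds on shuffled data, see Han and Niles-Weed (2024).

**Step 4: the ideal data follow the model.** Given the sites and their pairing, the ideal responses are $N$ independent draws from $\mathcal N(0,R^\circ)$. Here $R^\circ$ has unit diagonal, entry $\rho$ on each aligned pair, and zeros elsewhere. Take

$$\nu^*=1,\qquad M^*=\lambda I+\beta^{-1}ww^\top.$$

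On an aligned pair, $\beta^{-1}\langle x-x',w\rangle^2\le4d\beta$.

With probability $1-o(1)-O(k^2\beta^{1/4})$, every other pair of sites satisfies $|\langle x_i-x_j,w\rangle|\ge\beta^{1/4}$. For a planted oblique pair this follows from $|\kappa|\ge1/(4d)$. In all remaining cases, the inner product contains an independent Gaussian summand of variance at least $1/2$.

By (1) and (2), for $b$ large enough,

$$\|R^*-R^\circ\|_{\max}\le H(4d\beta)^\alpha+H\beta^{1/2}\le\frac1{kNd}$$

with probability $1-o(1)$. Then $\|R^*-R^\circ\|_F\le4/(Nd)$. Since $\|R^\circ-I\|_2\le\tau$, the two $N$-sample Gaussian laws have KL divergence $o(1)$, and $\|R^*-I\|_2=o(1)$. Also $\lambda\le H/\tau$, so a polynomially bounded $B$ accommodates $M^*$ and, with probability $1-o(1)$, the sites.

**Step 5: the test.** In the null case, $R^\circ=I$. In the planted case, with probability $1-o(1)$,

$$\|R^\circ-I\|_F^2\ge ck\tau^2/\sqrt d=c_2k/(dN),$$

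where $c_2>0$ is an absolute constant. The distance $\|R^*-R^\circ\|_F$ is negligible in comparison.

Repeat each record $s$ times. Because $\nu^*=1$, this maps the field at the $4k$ sites to the same field at $n=4ks$ sites. The correlation matrix becomes $R^*\otimes\mathbf1\mathbf1^\top$, whose spectral norm is at most $2s$, and Frobenius distances are multiplied by $s$. Run the estimator, and answer "planted" if

$$\|\hat R-I\otimes\mathbf1\mathbf1^\top\|_F>\tfrac s2\sqrt{c_2k/(dN)} .$$

We have $s^2k=\Lambda n/8$. If the estimator had the stated guarantee with $c=c_2/128$, this test would be correct with probability at least $2/3-1/10-o(1)$ in each case. That contradicts Assumption L. ∎

### Proof of Theorem 6

**Part (i).** Put $\nu=1/(12d)$ and $J=2d+1$, so that $J\nu\le1/4$. Let $g$ be a continuous centered Gaussian process on $\mathbb R$ with covariance $\phi(\omega^2(t-t')^2)$. Take $n$ samples from Assumption L. For each sample $(v,z)$, draw a fresh chi variable $\chi$ with $d$ degrees of freedom and a fresh $G\sim\mathcal N(0,1)$, and output

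$$x=\frac{\chi v}{\|v\|},\qquad y=\sqrt\nu\sum_{m=-d}^{d}g(t_m)+\sqrt{1-J\nu}\,G,\qquad\text{where }t_m=\frac{\chi(z+m)}{\sqrt d\,\|v\|}.$$

The same $g$ is used for all samples. Only $nJ$ of its values are needed, so the reduction runs in polynomial time.

Let $\zeta=(\|v\|,e)$ in the planted case and $\zeta=(\|v\|,z)$ in the null case. Then $x\sim\mathcal N(0,I_d)$, the variables $x,\zeta,w$ are independent, and together they determine the list $(t_m)$.

Call a sample *good* if $\|x\|,\|v\|\in[\sqrt d/2,2\sqrt d]$ and, in the planted case, $|e|\le1/2$ and $|\sqrt d\langle v,w\rangle+e|<d$. All samples are good with probability $1-O(ne^{-cd})$. For a good planted sample, the list consists of points

$$\langle x,w\rangle+\frac{\|x\|(j+e)}{\sqrt d\,\|v\|},\tag{11}$$

where $j$ runs over $J$ consecutive integers that include zero. Call the points with $j\ne0$ *decoys*. In the null case, call all $J$ points decoys.

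Let $U_\zeta$ be $\sqrt\nu$ times the sum of $g$ over the decoys, with $U_\zeta=0$ if the sample is not good. Let $a_\zeta$ be its variance over $g$. The points of a good list are at least $1/(4\sqrt d)$ apart. By (1), $a_\zeta$ then equals $\nu$ times the number of decoys, plus $O(d^2/\omega^2)$. In particular, $a_\zeta\le1/3$.

Put $(\mu,\sigma^2)=(\sqrt\nu\,g(\langle x,w\rangle),\,1-\nu)$ in the planted case and $(\mu,\sigma^2)=(0,1)$ in the null case. Replace $y$ by

$$\tilde y=\mu+U_\zeta+\sqrt{\sigma^2-a_\zeta}\;G .$$

For a good sample, this changes the conditional variance by $O(d^2/\omega^2)$. By (1) and (11) with $j=0$, it changes the conditional mean by $O((\omega\beta)^\alpha)$ in expectation. The total TV cost over the $n$ samples is $o(1)$ if $\beta$ is a sufficiently small power of $d$.

It remains to show that the decoys act as independent noise. Given $g$, $w$ and the sites, the variables $\tilde y_i-\mu_i$ are independent. Each has a density of the form

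$$P_g(y)=\mathbb E_\zeta\,\varphi_{\sigma^2-a_\zeta}(y-U_\zeta),$$

where $\varphi_a$ is the $\mathcal N(0,a)$ density. Let $\zeta'$ be an independent copy of $\zeta$, and put $\varrho=\mathrm{Cov}_g(U_\zeta,U_{\zeta'})\in[0,1/3]$. The expression

$$\mathbb E_g\big[\varphi_{\sigma^2-a_\zeta}(y-U_\zeta)\,\varphi_{\sigma^2-a_{\zeta'}}(y-U_{\zeta'})\big]$$

is the centered bivariate normal density with variances $\sigma^2$ and covariance $\varrho$, evaluated at $(y,y)$. Dividing it by $\varphi_{\sigma^2}(y)$ and integrating gives $(1-\varrho/\sigma^2)^{-1}$. Therefore

$$\mathbb E_g\,\chi^2(P_g\,\|\,\varphi_{\sigma^2})=\mathbb E_{\zeta,\zeta'}(1-\varrho/\sigma^2)^{-1}-1\le2\,\mathbb E\varrho .$$

Given $x$ and $w$, the law of each decoy, restricted to good samples, has density at most $16d$. In the null case this holds because $z$ is uniform. In the planted case, condition on $e$. The decoy (11) is then a constant plus $K/\|v\|$ with $|K|\ge1/4$, so its density is at most $\|v\|^2/|K|\le16d$.

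There are at most $4d$ possible decoy indices for $\zeta$, and at most $J$ decoys for $\zeta'$. By (1),

$$\mathbb E\varrho\le\nu\cdot4d\cdot J\cdot16d\int_{\mathbb R}\phi(\omega^2t^2)\,dt\le Cd^2/\omega .$$

Since KL is bounded by $\chi^2$ and adds over independent samples, the expected KL divergence from independent $\mathcal N(\mu_i,\sigma^2)$ responses is at most $Cnd^2/\omega\le C/d$.

By Pinsker's inequality, the planted output is within $o(1)$ in TV of the field in the theorem, and the null output is within $o(1)$ of white noise at Gaussian sites. Assumption L gives (i).

**Part (ii).** The projections $t_i=\langle x_i,w\rangle$ are independent standard normals. Given $t_i$, the sum $\sum_{j\ne i}\phi(\omega^2(t_i-t_j)^2)$ has independent terms in $[0,1]$ and mean at most $Cn/\omega\le1$. By Chernoff's bound, all $n$ such sums are at most $\sqrt d$ with probability $1-o(1)$. Thus $\|R^*-I\|_2\le\nu\sqrt d\to0$, and Theorem 2(ii) with $\delta=1/d$ gives loss $O(d^2\log d)$.

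The number of pairs with $|t_i-t_j|\le1/\omega$ has mean of order $n^2/\omega$ and variance $O(n^2/\omega+n^3/\omega^2)=O(n^2/\omega)$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\|R^*-I\|_F^2\ge c\nu^2n^2/\omega\ge cd^3 .$$

This proves (ii). ∎

### Proof of Theorem 7

We use rejection kernels (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018) and a randomly scaled rotation, as in Brennan and Bresler (2019). Constants may depend on $a$ and $b$.

Given densities $P$ and $Q$, the $(P,Q)$-*kernel* maps the bit 1 to a draw from $P$, and the bit 0 to a draw from the density proportional to $(2Q-P)_+$. The latter can be sampled by rejection from $Q$, with acceptance probability at least $1/2$. On a fair bit, the output is within TV distance

$$\int(P-2Q)_+\le\Pr\nolimits_{P}(P>2Q)\tag{12}$$

of $Q$.

**Sites.** Take an $(a+b)$-uniform instance of Assumption H on $(a+b+2)d$ vertices, with $\varepsilon=1/(4(a+b))$. Split the vertices into parts $V_1,\dots,V_a,W_1,\dots,W_b,U,Z$ of size $d$, and put $k=d^{1/2-\varepsilon}$. In the planted case, with probability $1-o(1)$, every part contains $\Theta(k)$ clique vertices. We condition on such a clique.

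Index the sites by $i\in V_1\times\dots\times V_a$ and the realizations by $l\in W_1\times\dots\times W_b$. Call an index *planted* if all its vertices are in the clique. There are $t=\Theta(k^a)$ planted sites and $K=\Theta(k^b)$ planted realization indices.

The reduction tries all of the polynomially many guesses for $K$ and for distinct clique vertices $z_1,\dots,z_b\in Z$. For each guess and each site $i$, it reads three groups of hyperedge indicators:

- the coordinates $x_{iu}$ of the site, from $i\cup\{u,z_2,\dots,z_b\}$ for $u\in U$;
- $N$ response bits, from $i\cup l$;
- one extra bit, from $i\cup\{z_1,\dots,z_b\}$.

These hyperedges are all distinct. Those not contained in the clique are independent fair bits.

**Responses.** Suppose the guess is correct. Put $\nu=k^b/(N\log^3d)$. Draw a chi variable $\chi$ with $N$ degrees of freedom, and let $\mu=\chi\sqrt{\nu/((1-\nu)K)}$. With probability $1-o(1)$, $\mu=O(\log^{-3/2}d)$.

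Apply the $(\mathcal N(\mu,1),\mathcal N(0,1))$-kernel to every response bit. By (12), the error is $e^{-c\log^3d}$ per bit. Then multiply the response vectors of all sites by one Haar-distributed orthogonal $N\times N$ matrix. Up to TV error $o(1)$, the vectors are now independent standard Gaussians, except that the planted sites share a shift $\sqrt{\nu/(1-\nu)}\,g$ with $g\sim\mathcal N(0,I_N)$.

Let $P=\mathcal N(0,(1-\nu)I_N)$ and $Q=\mathcal N(0,I_N)$. If the extra bit of a site is 1, multiply its vector by $\sqrt{1-\nu}$. Otherwise replace the vector by the output of the $(P,Q)$-kernel on the bit 0. For a site that is not planted, this is the $(P,Q)$-kernel applied to a fair bit. Under $P$,

$$\log(P/Q)=O(N\nu^2)-\tfrac\nu2(\chi_N^2-N),\qquad N\nu^2\le d^{-2b\varepsilon},$$

so the error (12) is smaller than any power of $d$.

Up to TV error $o(1)$, the responses are therefore independent of the sites and form $N$ draws from $\mathcal N(0,R^\circ)$. Here $R^\circ$ has unit diagonal, entry $\nu$ between any two planted sites, and zeros elsewhere.

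**The model.** Let $\nu^*=\nu$, and let $M^*$ be diagonal with entry $B$ at the clique vertices of $U$ and zero elsewhere. Planted sites agree on these $\Theta(k)$ coordinates. With probability $1-O(n^22^{-ck})$, every other pair of sites differs on at least one of them. Then $\|R^*-R^\circ\|_F\le nH/B=H/(Nd)$. Moreover,

$$\nu^2t^2=\Theta\left(\frac{n}{N\sqrt d\,\log^6d}\right).\tag{13}$$

Since $n\le N$, we have $\|R^\circ-I\|_2\le\nu t\to0$. Hence $\|R^*\|_2\le2$, and the responses are within $o(1)$ in TV of the GRF with parameter $(\nu^*,M^*)$.

**The test.** Run the estimator and set $T_i=\{j\ne i:\hat R_{ij}>\nu/2\}$. Let $m_0=\lceil\log^2d\rceil$. Answer "planted" if, for some guess and some $i$ with $|T_i|\ge m_0$, at least $m_0$ coordinates equal 1 on at least three quarters of the sites in $T_i$.

Suppose the estimator has the stated guarantee and the guess is correct. By (13), $\|\hat R-R^\circ\|_F^2=o(\nu^2t^2)$ with probability at least $2/3-o(1)$. Then only $o(t^2)$ entries fall on the wrong side of $\nu/2$. For some planted $i$, the set $T_i$ therefore differs from the set of planted sites in $o(t)$ elements. All $\Theta(k)$ clique coordinates pass, and the test accepts.

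In the null case, the site coordinates are independent fair bits for every guess. By Hoeffding's inequality, the probability that any set of sites and coordinates passes is at most

$$\sum_{r\ge m_0}n^rd^{m_0}e^{-rm_0/8}.$$

This is smaller than any power of $d$, so it remains $o(1)$ after summing over the guesses. The test has advantage at least $2/3-o(1)$, which contradicts Assumption H. ∎
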